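\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand*\de{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\title{Extremile regression is severely ill-posed:\\ the exact minimax risk when all extremile curves are smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional mean or expectile can be estimated at a rate governed by its own smoothness. We show that this fails for conditional extremiles, even when the curves of all levels are smooth at once. For a response in $[0,1]$ and extremile curves in a common H\"older ball of any order, the minimax risk at level $\tau\ne1/2$ is asymptotic to $c_\tau/\ell_n^2$, with an explicit constant $c_\tau>0$. Here $\ell_n=(2/d)\log n$ for a $d$-dimensional covariate, and $\ell_n=\frac{a+1}{2}\log\log n$ for a Gaussian functional covariate with eigenvalues of order $k^{-a}$. One non-crossing estimator attains the constant simultaneously over any compact set of levels. If the conditional densities have $s$ bounded derivatives, the rate improves only to $\ell_n^{-2s-2}$. The constant comes from a conformal map and from a sharp bound on the Wasserstein variance of distributions that share their low frequencies.
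\end{abstract}

\section{Introduction}
\label{sec:intro}

Regression methods for tails describe how unusually large or small outcomes depend on a covariate. Quantiles \cite{KB} and expectiles \cite{NP} minimize a known loss. Their regression curves can therefore be fitted locally, with no need for the rest of the conditional distribution to vary smoothly.

Extremiles \cite{DGS19} interpolate between the expected maxima, and the expected minima, of independent copies of the response. They also solve a least squares problem, but its weights involve the unknown distribution function. Extremile regression \cite{DGS22} thus starts by estimating the conditional CDF. Battagliola and Bladt \cite{BB} carry the method over to functional covariates, building on \cite{FN}. They assume a smooth extremile curve, analyse the estimator with the true CDF in the weights, and treat the first stage as negligible. In simulations they fit several levels together and record how often the fitted curves cross.

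This leaves a basic question open. Suppose that the extremile curves of all levels are smooth. How well can they be estimated? One might expect the usual nonparametric rate, because the extremiles of all levels determine the distribution \cite{Chan}, so that no free nuisance parameter remains.

In this paper we answer the question, including the constant. Let the response lie in $[0,1]$, let the curves have H\"older smoothness $\beta$, and let $r>1$ be the order of the extremile. For a $d$-dimensional covariate, the minimax risk is asymptotic to
\[
\frac{\pi^4d^2}{192\,\beta^2\log^2n}\;r(r-1)\max_{0\le t\le1}\frac{t^r(1-t)^2}{1-t+t^2}.
\]
For a Brownian covariate the risk is of exact order $(\log\log n)^{-2}$, again with an explicit constant. Additional smoothness of the curves changes the constant and leaves the rate as it is. We also construct an estimator that attains these constants and never crosses.

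Debiased estimators of conditional quantile averages and related functionals are studied in \cite{CLT,CNS,EG}. That literature works with a sufficiently accurate first stage. The closest lower bounds concern variances \cite{WBCL,SGWH,AL} and treatment effects \cite{KBRW,HL}, where a separate nuisance function has its own H\"older smoothness and the rates are polynomial. We borrow two ideas from this area. One is that rapid oscillation in the covariate looks like noise; see also \cite{Barber}. The other is the correction of a quadratic bias by a projection $U$-statistic \cite{RLTV}. We further use the logarithmic instability of moment problems \cite{Talenti,KV}, the Beurling--Selberg majorant of $|x|$ \cite{Littmann}, and Hermite approximation of Lipschitz functionals \cite{AGM}. To our knowledge, the logarithmic rate for extremile regression, its constant, and the inequality in Lemma~\ref{lem:var}(i) are new.

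Section~\ref{sec:prelim} recalls extremiles and describes the covariates. Section~\ref{sec:main} states the results, Section~\ref{sec:app} applies them to two covariate models, and Section~\ref{sec:concl} discusses their limits. The appendix lists the assumptions and contains all proofs.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Extremiles as moments}

For $\tau\in(0,1)$ put $r=\log2/|\log\max(\tau,1-\tau)|\ge1$ and
\[
K_\tau(t)=\begin{cases}1-(1-t)^r&\text{if }\tau\le1/2,\\ t^r&\text{if }\tau\ge1/2.\end{cases}
\]
A distribution on $[0,1]$ with CDF $F$ and quantile function $q$ has extremile
\begin{equation}\label{eq:def}
\xi_\tau(F)=\int_0^1q(t)K_\tau'(t)\de t=\int_0^1\{1-K_\tau(F(y))\}\de y .
\end{equation}
It is nondecreasing in $\tau$ and equals the mean at $\tau=1/2$. For $\tau_j=2^{-1/j}$, $j\ge1$,
\begin{equation}\label{eq:mom}
\int_0^1F(y)^j\de y=1-\xi_{\tau_j}(F),\qquad \int_0^1\{1-F(y)\}^j\de y=\xi_{1-\tau_j}(F).
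\end{equation}
Recovering $F$ from its extremiles is therefore a moment problem. Also, $K_\tau$ is strictly convex or strictly concave when $\tau\ne1/2$. Hence a mixture of distinct distributions that share an extremile has a different extremile. Our results come from the combination of these two facts.

\subsection{Functional covariates}

Let $E=L^2(\mathcal S)$, let $(\phi_k)$ be an orthonormal system, and let $\mathcal P_N$ project onto the span of $\phi_1,\dots,\phi_N$. The covariate $X\in E$ has a fixed law $\mu$ of one of two kinds. Under (B2), $X$ has $d$ scores with a bounded density, which includes ordinary multivariate covariates. Under (B3), $X$ is Gaussian with eigenvalues $\lambda_k\asymp k^{-a}$, $a>1$. We set
\[
\ell_n=\frac2d\log n\quad\text{under (B2)},\qquad \ell_n=\frac{a+1}2\log\log n\quad\text{under (B3)}.
\]
Roughly, $e^{\ell_n}$ is the largest Lipschitz constant at which $n$ observations can tell a bounded function of $X$ from noise.

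\section{Minimax extremile scalar-on-function regression}
\label{sec:main}

This section gives the minimax risk, an estimator that attains it, and the effect of smooth conditional densities. Conditions (B1)--(B5) are stated in full in Section~\ref{sec:ass}.

\subsection{Setting and problem formulation}

We observe independent copies $(Y_i,X_i)_{i=1,\dots,n}$ of $(Y,X)$, where $Y\in[0,1]$ has conditional CDF $F(\cdot|x)$. Write $\xi_\tau(x)=\xi_\tau(F(\cdot|x))$. Fix $\beta,L>0$. Condition (B1) says that every curve $x\mapsto\xi_\tau(x)$, $0<\tau<1$, has H\"older seminorm of order $\beta$ at most $L$. Let $\mathcal F$ be the class of conditional distributions satisfying it. At a fixed curve $x_0$, the minimax risk is
\[
R_n(\tau)=\inf_{\hat\xi}\sup_{F\in\mathcal F}\E|\hat\xi-\xi_\tau(x_0)|.
\]
The infimum is over all estimators, including those that know $\mu$, $\beta$ and $L$.

\subsection{Asymptotic minimax risk}

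Define
\[
\kappa(\tau)=r(r-1)\max_{0\le t\le1}\frac{t^r(1-t)^2}{1-t+t^2},\qquad c_\tau=\frac{\pi^4\kappa(\tau)}{48\beta^2}.
\]

\begin{theorem}[Exact minimax risk]\label{th:main}
Under (B2) or (B3), for all $\beta,L>0$ and $\tau\in(0,1)$,
\[
\lim_{n\to\infty}\ell_n^2R_n(\tau)=c_\tau .
\]
\end{theorem}

The limit does not depend on $L$ and is positive unless $\tau=1/2$. The rate can be understood as follows. At the finest scale that the sample resolves, (B1) allows the extremiles to vary by about $e^{-\beta\ell_n}$. Two CDFs whose extremiles agree this closely can still differ by order $1/\ell_n$. The sample sees only a mixture of such CDFs, and mixing shifts the extremile by order $1/\ell_n^2$.

\subsection{A non-crossing estimator}
\label{sec:est}

Fix $\epsilon\in(0,1/4)$ and put $\delta=e^{-(1-\epsilon)\ell_n}$. We choose a law $\mu_n$ concentrated near $x_0$ and an orthogonal projection $\Pi$ of finite rank in $L^2(\mu_n)$.

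Under (B2), $\mu_n$ is $\mu$ conditioned on the cube of side $n^{-\epsilon/d}$ centred at $x_0$. We cut the cube into $\lceil\sqrt d\,n^{(2-3\epsilon)/d}\rceil^d$ equal cubic cells, and $\Pi$ averages over each cell.

Under (B3), let $N_0=\lceil(\log n)^{1/(2a)}\rceil$. Under $\mu_n$ the scores are independent, with laws $\mathcal N(\langle x_0,\phi_k\rangle,\lambda_{N_0}/2)$ for $k\le N_0$ and $\mathcal N(0,\lambda_k)$ for $k>N_0$. The range of $\Pi$ is spanned by the products of Hermite polynomials in the standardized scores whose degrees $(j_k)$ satisfy $\sum_kj_k/\lambda_k\le\ell_n/\delta^2$.

Let $w=\de\mu_n/\de\mu$, and let $\Pi(x,x')$ be the kernel of $\Pi$. With $\gamma=\ell_n^{-3}$ and $Z_i(y)=\gamma+(1-2\gamma)1(Y_i\le y)$, set
\[
\hat G(y)=\frac1n\sum_iw(X_i)Z_i(y),\qquad
\hat S(y)=\frac1{n(n-1)}\sum_{i\ne j}w(X_i)w(X_j)\Pi(X_i,X_j)Z_i(y)Z_j(y),
\]
and truncate $\hat G$ to $[\gamma,1-\gamma]$. The preliminary estimator
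\begin{equation}\label{eq:prelim}
\tilde\xi_\tau=\int_0^1\Big\{1-K_\tau(\hat G)-\tfrac12K_\tau''(\hat G)(\hat S-\hat G^2)\Big\}\de y
\end{equation}
removes the part of the mixing bias that can be estimated. The remaining part has a known sign and a known bound, so we subtract half of that bound. With $b_\tau=c_\tau(1-2\epsilon)^{-2}\ell_n^{-2}$, put
\[
\xi_\tau^\pm=\tilde\xi_\tau-\sgn(\tau-\tfrac12)\,b_\tau\pm(b_\tau+\epsilon\ell_n^{-2}).
\]
For a compact set of levels $\mathcal T\subset(0,1)$, the final estimator is
\begin{equation}\label{eq:final}
\hat\xi_\tau=\frac12\Big(\sup_{\tau'\in\mathcal T,\ \tau'\le\tau}\xi_{\tau'}^-+\inf_{\tau'\in\mathcal T,\ \tau'\ge\tau}\xi_{\tau'}^+\Big),
\end{equation}
truncated to $[0,1]$. It is nondecreasing in $\tau$ for every sample.

\begin{theorem}[Simultaneous optimality]\label{th:est}
Under (B2) or (B3), if $\epsilon=\epsilon_n\to0$ slowly enough, then
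\[
\sup_{F\in\mathcal F}\E\sup_{\tau\in\mathcal T}\big(\ell_n^2|\hat\xi_\tau-\xi_\tau(x_0)|-c_\tau\big)_+\to0 .
\]
\end{theorem}

In particular, bands of the form $\hat\xi_\tau\pm\{c_\tau+o(1)\}\ell_n^{-2}$ cover all levels in $\mathcal T$ with probability tending to one, uniformly over $\mathcal F$.

\subsection{Smooth conditional densities}

The least favourable responses in Theorem~\ref{th:main} are discrete, but the logarithmic rate does not depend on this. Condition (B4) requires conditional densities between $1/2$ and $2$, with $s$ bounded derivatives in $y$. Condition (B5) requires $F(y|x)$ to be H\"older continuous in $x$ with exponent $\alpha$. Together they imply the first-stage condition (A8) of \cite{BB}.

\begin{theorem}[Smooth densities]\label{th:smooth}
Assume (B2) or (B3). Fix $\tau\ne1/2$ and an integer $s\ge0$.
\begin{enumerate}[label=(\roman*)]
\item Under (B1) and (B4), the minimax risk is of exact order $\ell_n^{-2s-2}$. This order is attained by the extremile of the empirical distribution of $\{Y_i:\|X_i-x_0\|\le e^{-c_0\ell_n}\}$, for every sufficiently small $c_0>0$.
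\item Under (B1), (B4) and (B5), the minimax risk is at least $e^{-(2\alpha+o(1))\ell_n}$.
\end{enumerate}
\end{theorem}

The estimator in (i) does not use $\mu$, and it cannot cross because all levels come from one distribution. Under (B2), the bound in (ii) is $n^{-4\alpha/d-o(1)}$. This is slower than the local linear rate $n^{-2/(4+d)}$ when $\alpha<d/(8+2d)$. So a H\"older condition with an arbitrary exponent does not make the first stage negligible, however smooth the extremile curves are.

\section{Application to two covariate models}
\label{sec:app}

The covariates simulated in \cite{BB} have five Gaussian scores and satisfy (B2) with $d=5$. Brownian motion satisfies (B3) with $a=2$. For responses in $[0,1]$ and $\tau\ne1/2$, Theorem~\ref{th:main} gives, respectively,
\[
R_n(\tau)\sim\frac{25\pi^4\kappa(\tau)}{192\beta^2\log^2n}
\qquad\text{and}\qquad
R_n(\tau)\sim\frac{\pi^4\kappa(\tau)}{108\beta^2(\log\log n)^2}.
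\]
Over the same classes, local averaging estimates the mean at a negative power of $n$ and of $\log n$, respectively. For the expected maximum of two responses, $\kappa(\tau)=1/6$. As $\tau$ tends to $0$ or $1$, $\kappa(\tau)\to4e^{-2}$, so the loss persists far into the tails.

\section{Conclusion}
\label{sec:concl}

H\"older smoothness of all extremile curves yields only the risk $c_\tau/\ell_n^2$. Any faster uniform rate for extremile regression must therefore rest on further assumptions, such as quantitative control of the conditional CDF in $x$. Avoiding crossings costs nothing, even in the constant.

The results are asymptotic and concern the worst case, so they do not contradict good performance in location-scale simulations. Our sharp estimator uses $\mu$ and $\beta$. We have not treated adaptation, unbounded responses, or levels that tend to $0$ or $1$ with $n$, and we do not claim that Theorem~\ref{th:smooth}(ii) is sharp.

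\appendix
\section{Proofs}

\subsection{Notation for proofs}

We write $\ell=\ell_n$ and take $n$ large. The constants $c,C>0$ may change from line to line and depend on fixed parameters, but not on $n$ or $F$. Integrals without a differential are over $y\in[0,1]$. For $f:E\to\R$ and $m=\lceil\beta\rceil-1$, let
\[
[f]_\beta=\sup_{x\ne x'}\frac{\|D^mf(x)-D^mf(x')\|}{\|x-x'\|^{\beta-m}},
\]
where Fr\'echet derivatives carry the Hilbert--Schmidt norm. The proofs also apply to the operator norm.

Let $\mathcal B_\Omega$ be the class of entire functions $\psi$, real on $\R$, with $|\psi'(z)|\le e^{\Omega|\im z|}$. Define
\begin{gather*}
\mathcal L=\{z\in\mathbb C:|z|<1,\ |1-z|<1\},\qquad
v(z)=\log\tan\Big(\frac\pi4+\frac32\arctan\frac{2z-1}{\sqrt3}\Big),\\
G_x(y)=\gamma+(1-2\gamma)F(y|x),\qquad V_x(y)=v(G_x(y)).
\end{gather*}

\subsection{Assumptions}
\label{sec:ass}

\begin{enumerate}[label=(B\arabic*)]
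\item The CDFs $F(\cdot|x)$, $x\in E$, form a measurable family of distributions on $[0,1]$, and $[\xi_\tau]_\beta\le L$ for all $\tau\in(0,1)$.
\item $X$ and $x_0$ lie in the span of $\phi_1,\dots,\phi_d$, and $\E\|X\|^2<\infty$. The scores of $X$ have a bounded density, which is bounded away from zero near $x_0$.
\item $X$ is centred Gaussian with eigenfunctions $\phi_k$ and nonincreasing eigenvalues $\lambda_k\asymp k^{-a}$, $a>1$. Moreover $\|x_0-\mathcal P_Nx_0\|=O(N^{-c})$ for some $c>0$, as is the case for $\mu$-almost every $x_0$.
\item Each $F(\cdot|x)$ has a density $f\in C^s[0,1]$ with $1/2\le f\le2$ and $|f^{(j)}|\le L$ for $1\le j\le s$.
\item For a fixed $\alpha\in(0,1]$, $|F(y|x)-F(y|x')|\le L\|x-x'\|^\alpha$ for all $x,x',y$.
\end{enumerate}

For $\beta\ge1$ and $g:\R\to\R$, the Landau--Kolmogorov inequality bounds the Lipschitz constant of $g$ by $C\|g\|_\infty^{1-1/\beta}[g]_\beta^{1/\beta}$. Applying it along lines, we see that (B1) implies, for every $\beta>0$,
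\begin{equation}\label{eq:cont}
\sup_\tau|\xi_\tau(x)-\xi_\tau(x')|\le C\|x-x'\|^{\beta\wedge1}.
\end{equation}

\subsection{Technical lemmas}

Lemmas~\ref{lem:conf} and~\ref{lem:freq} identify the frequencies that the extremiles control. Lemmas~\ref{lem:maj} and~\ref{lem:var} bound the effect of the other frequencies. Lemmas~\ref{lem:design} and~\ref{lem:test} deal with the covariate.

\subsubsection*{Stability of the moment problem}

\begin{lemma}\label{lem:conf}
The function $v$ maps $\mathcal L$ conformally onto the strip $\{|\im z|<\pi/2\}$ and $(0,1)$ onto $\R$, with $v(1/2)=0$. Moreover,
\[
v'(t)=\frac{\sqrt{1-t+t^2}}{t(1-t)},\qquad\kappa(\tau)=\max_{0<t<1}\frac{|K_\tau''(t)|}{v'(t)^2}.
\]
\end{lemma}

\begin{proof}
In the variable $u=(2z-1)/\sqrt3$, the lens $\mathcal L$ is bounded by the two circular arcs that join $\pm i$ through $1/\sqrt3$ and $-1/\sqrt3$. The arctangent maps it onto $\{|\mathrm{Re}\,z|<\pi/6\}$. The affine map, the tangent and the logarithm then give in turn $\{0<\mathrm{Re}\,z<\pi/2\}$, the right half-plane and the strip. Differentiation gives
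\[
v'=\frac{2\sqrt3}{(1+u^2)\cos(3\arctan u)}=\frac{2\sqrt3\sqrt{1+u^2}}{1-3u^2}.
\]
Both formulas follow from $1-3u^2=4t(1-t)$ and $1+u^2=\frac43(1-t+t^2)$.
\end{proof}

\begin{lemma}\label{lem:freq}
Assume (B1). Let $X,X'$ be random elements with $\E|f(X)-f(X')|\le\rho$ for every $1$-Lipschitz $f$. Then $|V_x|\le C/\gamma$ and, for all $\psi\in\mathcal B_\Omega$,
\[
\E\Big|\int\psi(V_X)-\int\psi(V_{X'})\Big|\le C\gamma^{-2}\big(e^{\pi\Omega/2}\rho^\beta\big)^{1/(\beta\vee1)}.
\]
\end{lemma}

\begin{proof}
We may assume $\psi(0)=0$. Let $\mathcal L'=\{z:|z|\vee|1-z|\le1+\gamma/2\}$. The map $z\mapsto\gamma+(1-2\gamma)z$ sends $\mathcal L'$ into the convex set $\{|z|\vee|1-z|\le1-\gamma/2\}$. Since $\im v$ is bounded and harmonic on $\mathcal L$, we have $|v'|\le C/\gamma$ on that set, and hence $|v|\le C/\gamma$. Thus $h(z)=\psi(v(\gamma+(1-2\gamma)z))$ is holomorphic near $\mathcal L'$, with $|h|\le C\gamma^{-1}e^{\pi\Omega/2}$ on $\mathcal L'$.

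For $t\in[0,1]$, write $h(t)$ as a Cauchy integral over $\partial\mathcal L'$. On the arc $|z|=1+\gamma/2$, expand $1/(z-t)$ in powers of $t$. On the other arc, expand it in powers of $1-t$. Taking real parts gives
\[
h(t)=\sum_{j\ge0}\{a_jt^j+a_j'(1-t)^j\},\qquad\sum_j(|a_j|+|a_j'|)\le C\gamma^{-2}e^{\pi\Omega/2}.
\]
By \eqref{eq:mom} and (B1), the function $f(x)=\int\psi(V_x)=\int h(F(y|x))$ has, on every line, a H\"older seminorm of order $\beta$ at most $H=C\gamma^{-2}e^{\pi\Omega/2}$. Also $|f|\le C/\gamma$.

If $\beta\ge1$, the Landau--Kolmogorov inequality shows that $f$ is Lipschitz with constant $C\gamma^{-2}e^{\pi\Omega/(2\beta)}$. If $\beta<1$, the function $x\mapsto\inf_z\{f(z)+H\rho^{\beta-1}\|x-z\|\}$ is within $H\rho^\beta$ of $f$ and is Lipschitz with constant $H\rho^{\beta-1}$. The claim follows in both cases.
\end{proof}

The next result is known \cite{Littmann}. We include a proof because its constant enters $c_\tau$.

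\begin{lemma}\label{lem:maj}
There is $M\in C\mathcal B_{2\pi}$ with $M(x)\ge|x|$ on $\R$ and $\int_\R\{M(x)-|x|\}\de x=1/12$.
\end{lemma}

\begin{proof}
The function
\[
M(z)=\frac{\cos^2\pi z}{\pi^2}\Big\{2+z\sum_{u\in\Z+1/2}\frac{\sgn u}{(z-u)^2}\Big\}
\]
is even, entire and of exponential type $2\pi$. Since $\sum_u(x-u)^{-2}=\pi^2/\cos^2\pi x$, the difference $g(x)=M(x)-|x|$ satisfies
\[
g(x)=\frac{2\cos^2\pi x}{\pi^2}\Big\{1-x\sum_{k\ge0}(x+k+\tfrac12)^{-2}\Big\},\qquad x\ge0.
\]
The sum is the midpoint rule for $\int_x^\infty u^{-2}\de u$. By convexity $g\ge0$, and $g(x)=O(x^{-2})$. The formula also shows that $M'$ is bounded on $\R$, so $M\in C\mathcal B_{2\pi}$ by the Phragm\'en--Lindel\"of principle.

The spectrum of $M$ lies in $[-2\pi,2\pi]$. Hence $\int_\R g(x)e^{-i\omega x}\de x=2/\omega^2$ for $|\omega|>2\pi$, and by continuity also for $|\omega|=2\pi$. As $g$ vanishes on $\Z+1/2$, Poisson summation gives
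\[
0=\int_\R g(x)\de x+\sum_{k\ne0}\frac{(-1)^k}{2\pi^2k^2}=\int_\R g(x)\de x-\frac1{12}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:var}
Let $V,V':[0,1]\to[-A,A]$, $A\ge1$, be random nondecreasing functions that are independent and identically distributed given a $\sigma$-field $\mathcal G$. Let $0<\eta<1$, and suppose that $\E|\int\psi(V)-\int\psi(V')|\le\eta^2$ for all $\psi\in\mathcal B_\Omega$. Then
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\frac12\E\int(V-V')^2\le\frac{\pi^2}{3\Omega^2}+CA^2\eta$;
\item $\displaystyle\E\int|V-V'|^p\le C_p(\Omega^{-p}+A^p\Omega\eta^2)$ for every $p\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $V$ and $V'$ are increasing homeomorphisms onto $[-A,A]$. Indeed, interpolate $V$ linearly between the points $j/m$, using the values $-A$ and $A$ at the ends. Then mix the result with $A(2y-1)$, giving the latter weight $1/m$. This moves $V$ by at most $CA/m$ in $L^1$, and we may let $m\to\infty$.

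Put $\Delta=2\pi/\Omega$ and $M_\Delta(z)=\Delta M(z/\Delta)$. Then $M_\Delta\in C\mathcal B_\Omega$ majorizes $|x|$, with total excess $\Delta^2/12$. Let
\[
\mathcal E=\sup_{|u|\le A}\Big|\int M_\Delta(V-u)-\int M_\Delta(V'-u)\Big|.
\]
The expression in the supremum is $C$-Lipschitz in $u$. A grid of mesh $\eta$ therefore gives $\E\mathcal E\le CA\eta$.

Write $\E'$ for expectation given $\mathcal G$, and set $\bar V=\E'V$ and $\sigma^2=\E'\int(V-\bar V)^2$. The random increasing map $T=V\circ\bar V^{-1}$ of $[-A,A]$ onto itself satisfies $\E'T(u)=u$. Consider the random convex function
\[
\varphi(z)=\frac12\int_{-A}^A|z-u|\de T(u).
\]
On $[-A,A]$ we have $\varphi'=T$ and $\E'\varphi(z)=(A^2+z^2)/2$. Convexity gives $\varphi(V)\ge\varphi(\bar V)+V(V-\bar V)$, whence
\begin{equation}\label{eq:below}
\E'\int\varphi(V)\ge\frac12\Big(A^2+\int\bar V^2\Big)+\sigma^2 .
\end{equation}
In the other direction, $\int|V-u|\le\int M_\Delta(V'-u)+\mathcal E$ for all $|u|\le A$. We integrate this against $\frac12\de T(u)$. Given $\mathcal G$, the measure $\de T$ is independent of $V'$ and has mean $\de u$. Therefore
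\begin{align*}
\E'\int\varphi(V)&\le\frac12\E'\int_0^1\!\!\int_{-A}^AM_\Delta(V'(y)-u)\de u\de y+A\E'\mathcal E\\
&\le\frac12\Big(A^2+\int\bar V^2+\sigma^2\Big)+\frac{\Delta^2}{24}+A\E'\mathcal E .
\end{align*}
Comparison with \eqref{eq:below} yields $\sigma^2\le\Delta^2/12+2A\E'\mathcal E$. Since $\E\sigma^2=\frac12\E\int(V-V')^2$, this proves (i).

(ii) Let $U$ be uniform on $[0,1]$. Independently, let $\zeta$ have density proportional to $\{\sin(\Omega z/(2m))/z\}^{2m}$, where $m$ is an integer with $2m>p+1$. Then $\E|\zeta|^p\le C_p\Omega^{-p}$, and the CDF of $\zeta$ belongs to $C_p\Omega\mathcal B_\Omega$.

Given $V,V'$, let $\nu,\nu'$ be the laws of $V(U)+\zeta$ and $V'(U)+\zeta$ after truncation to $[-A,A]$. At each point their CDFs differ in mean by at most $C_p\Omega\eta^2$. So the Wasserstein distances satisfy
\[
\E W_p^p(\nu,\nu')\le(2A)^{p-1}\E W_1(\nu,\nu')\le C_pA^p\Omega\eta^2.
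\]
The laws of $V(U)$ and $V'(U)$ are within $C_p/\Omega$ of $\nu$ and $\nu'$ in $W_p$. By monotonicity, the $W_p$ distance between these two laws is $(\int|V-V'|^p)^{1/p}$. The triangle inequality finishes the proof.
\end{proof}

\subsubsection*{Resolution of the covariate}

\begin{lemma}\label{lem:design}
Assume (B2) or (B3) and fix $\epsilon$. Let $\bar w=\sup w$, and let $D$ be the rank of $\Pi$. There is $c_1>0$ such that
\[
\int_E\|x-x_0\|\de\mu_n(x)\le e^{-c_1\ell},\qquad\frac{\bar w}n+\frac{\bar w^2D}{n^2}\le n^{-c_1}.
\]
Moreover, there are $X,X'$ with law $\mu_n$, independent and identically distributed given a $\sigma$-field $\mathcal G$, such that $\E|f(X)-f(X')|\le2\delta$ for every $1$-Lipschitz $f$, and
\begin{equation}\label{eq:proj}
\|f-\Pi f\|_{L^2(\mu_n)}^2\le\frac{\E\{f(X)-f(X')\}^2}{2(1-e^{-\ell})},\qquad f\in L^2(\mu_n).
\end{equation}
\end{lemma}

\begin{proof}
Under (B2), $\bar w\le Cn^\epsilon$ and $D\le Cn^{2-3\epsilon}$, and the cells have diameter at most $\delta$. Draw a cell according to $\mu_n$, and then draw $X,X'$ independently from $\mu_n$ conditioned on that cell. All claims follow.

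Under (B3), $\int_E\|x-x_0\|^2\de\mu_n\le C(N_0^{1-a}+N_0^{-c})$, which is a negative power of $\log n$. For $k\le N_0$, the density ratio of the $k$-th score is at most $(2\lambda_1/\lambda_{N_0})^{1/2}\exp(\langle x_0,\phi_k\rangle^2/\lambda_{N_0})$. Hence $\log\bar w\le CN_0^a=o(\log n)$. With $B=\ell/\delta^2$ and any $u>0$,
\[
D\le e^{uB}\prod_k(1-e^{-u/\lambda_k})^{-1}\le\exp(uB+Cu^{-1/a}).
\]
The choice $u=B^{-a/(a+1)}$ gives $\log D\le CB^{1/(a+1)}\le C\ell(\log n)^{1-\epsilon}=o(\log n)$.

Put $\rho_k=e^{-\delta^2/\lambda_k}$, and let $g_k,g_k',g_k''$ be independent standard Gaussian variables. Give $X$ the standardized scores $\sqrt{\rho_k}g_k+\sqrt{1-\rho_k}g_k'$. Define $X'$ likewise with $g_k''$, and let $\mathcal G=\sigma(g_k:k\ge1)$. Given $\mathcal G$, the scores of $X$ have variances at most $\lambda_k(1-\rho_k)\le\delta^2$. The Gaussian Poincar\'e inequality then gives $\Var(f(X)|\mathcal G)\le\delta^2$ for $1$-Lipschitz $f$. Finally, if $f$ has Hermite coefficients $f_j$, then
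\[
\tfrac12\E\{f(X)-f(X')\}^2=\sum_j\Big\{1-\exp\Big(-\delta^2\sum_kj_k/\lambda_k\Big)\Big\}f_j^2 .
\]
The factor in braces exceeds $1-e^{-\ell}$ for every index that $\Pi$ discards, which proves \eqref{eq:proj}.
\end{proof}

\begin{lemma}\label{lem:test}
Under (B2) or (B3), there is $\Lambda=e^{(1+o(1))\ell}$ with the following property. Let $(F_\theta)_{\theta\in\R}$ be a measurable $1$-periodic family of CDFs on $[0,1]$, depending on $n$. Put $\Xi_\tau(\theta)=\xi_\tau(F_\theta)$ and $\bar F=\int_0^1F_\theta\de\theta$. Suppose that the $\Xi_\tau$ are smooth and that
\[
\eta_n:=\sup_{0<\tau<1}\max_{1\le j\le\lceil\beta\rceil}\|\Xi_\tau^{(j)}\|_\infty=o(\Lambda^{-\beta}).
\]
Then $R_n(\tau)\ge(\frac12-o(1))\Gamma_n-\eta_n$, where
\[
\Gamma_n=\int_0^1\Big|\int_0^1K_\tau(F_\theta(y))\de\theta-K_\tau(\bar F(y))\Big|\de y .
\]
The bound uses only the model $F(\cdot|x)=\bar F$ and models $F(\cdot|x)=F_{\theta(x)}$ in $\mathcal F$ for which $\theta(\cdot)$ is $C\Lambda$-Lipschitz.
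\end{lemma}

\begin{proof}
Under (B2), take $N=d$, $\rho=n^{-2/d}/\log n$ and $B=n$. Under (B3), take $N=\lceil\log n\rceil$, $\rho^2=e^{-6}\lambda_N$ and $B=\log n$. In both cases $\max_i\|X_i\|\le B$ with probability tending to one, and
\begin{equation}\label{eq:corr}
n^2\,\E\exp\{-\|\mathcal P_N(X_1-X_2)\|^2/\rho^2\}\to0 .
\end{equation}
Indeed, the expectation is at most $C\rho^d$ under (B2). Under (B3) it equals $\prod_{k\le N}(1+4\lambda_k/\rho^2)^{-1/2}\le n^{-3}$. Set $\Lambda=\rho^{-1}\sqrt N\log(B/\rho)$, so that $\log\Lambda\sim\ell$.

Let $W$ be a centred Gaussian field on $\R^N$ with covariance $e^{-\|z-z'\|^2/2}$, independent of the $X_i$. Let $\chi:\R\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on $[0,1]$. With $\Phi$ the standard Gaussian CDF, define
\[
\theta(x)=\chi(\|\mathcal P_Nx\|^2/B^2)\,\Phi(W(\mathcal P_Nx/\rho)).
\]
The spectral measure of $W$ is standard Gaussian. So, for $\|u_i\|\le1$, the process $D^jW(z)[u_1,\dots,u_j]$ has bounded variance and is Lipschitz in $L^2$ in all its arguments, with constants independent of $N$. Dudley's entropy bound gives
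\[
\E\sup_{\|z\|\le CB/\rho}\|D^jW(z)\|_{\rm op}\le C\sqrt{N\log(B/\rho)} .
\]
The Hilbert--Schmidt norm is at most $N^{(j-1)/2}$ times the operator norm. By the chain rule, with probability tending to one, $\sup_x\|D^j\theta(x)\|\le C\Lambda^j$ for $1\le j\le\lceil\beta\rceil$. On this event, $\Xi_\tau\circ\theta$ has oscillation at most $\eta_n$ and $j$-th derivative at most $C\eta_n\Lambda^j$. Hence $[\Xi_\tau\circ\theta]_\beta\le C\eta_n\Lambda^\beta\le L$ for every $\tau$, and the model $F_{\theta(x)}$ lies in $\mathcal F$.

Given the covariates, the vector $(W(\mathcal P_NX_i/\rho))_{i\le n}$ has law $\mathcal N(0,\Sigma)$. By \eqref{eq:corr}, $\E\|\Sigma-I\|_{\rm HS}^2\to0$. Pinsker's inequality then shows that this law approaches $\mathcal N(0,I)$ in total variation, in probability. Up to an error $o(1)$ in total variation, the $\theta(X_i)$ are therefore independent, uniform on $[0,1]$, and independent of the covariates. Consequently, after averaging over $W$, the law of the sample is within $o(1)$ of its law under the constant model $\bar F\in\mathcal F$. Conditioning $W$ on the event above preserves this.

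In the random model the target is within $\eta_n$ of $a_0=\int_0^1\Xi_\tau(\theta)\de\theta$. In the constant model it is $a_1=\xi_\tau(\bar F)$. As $K_\tau$ is convex or concave, $|a_1-a_0|=\Gamma_n$. Under the two laws, every estimator satisfies $\E_0|\hat\xi-a_0|+\E_1|\hat\xi-a_1|\ge(1-o(1))\Gamma_n$, and the result follows.
\end{proof}

\subsection{Proofs of main theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound follows from Theorem~\ref{th:est}, proved below. For the lower bound, let $\tau\ne1/2$, and let $t_*$ attain the maximum in Lemma~\ref{lem:conf}. Fix $\sigma>0$ and let $p$ be the density of $\mathcal N(v(t_*),\sigma^2)$. Put
\[
\Omega=\frac2\pi(\beta\log\Lambda+\log\ell),\qquad\Delta=\frac{2\pi}\Omega\sim\frac{\pi^2}{\beta\ell}.
\]
Let $\nu_\theta$ be the probability measure on the lattice $\Delta(\Z+\theta)$ with masses proportional to $p$, and let $Q_\theta$ be its right-continuous quantile function. Then $F_\theta(y)=v^{-1}(Q_\theta(y))$, $0<y<1$, defines a CDF on $[0,1]$.

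We first check the hypothesis of Lemma~\ref{lem:test}. Let $H$ be holomorphic on the strip $\{|\im z|<\pi/2\}$, with $|H|\le2$. Poisson summation gives
\[
\Delta\sum_{k\in\Z}(pH)(\Delta(k+\theta))=\sum_{m\in\Z}h_me^{2\pi im\theta},\qquad h_m=\int_\R p(u)H(u)e^{-im\Omega u}\de u .
\]
Moving the contour towards the boundary of the strip yields $|h_m|\le2e^{\pi^2/(8\sigma^2)}e^{-\pi|m|\Omega/2}$. For any level $\tau'$, the extremile $\Xi_{\tau'}(\theta)$ is the ratio of the sums for $H=1-K_{\tau'}\circ v^{-1}$ and for $H=1$. The first choice is admissible because all positive powers of $z$ and $1-z$ are holomorphic and bounded by $1$ on $\mathcal L$. Thus $\eta_n\le Ce^{-\pi\Omega/2}=C\Lambda^{-\beta}/\ell$. This is both $o(\Lambda^{-\beta})$ and $o(\ell^{-2})$.

Next we bound $\Gamma_n$. Fix $y\in(0,1)$ and let $\theta$ be uniform on $[0,1]$. Since $Q_\theta(y)\in\Delta(\Z+\theta)$,
\[
\Var Q_\theta(y)\ge\Delta^2\inf_{u\in\R}\E\operatorname{dist}(\theta-u,\Z)^2=\Delta^2/12 .
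\]
As $\Delta\to0$, the CDF of $\nu_\theta$ converges to that of $p$, uniformly in $\theta$. So $F_\theta(y)\to t_y:=v^{-1}(v(t_*)+\sigma\Phi^{-1}(y))$ uniformly in $\theta$. By Taylor's formula,
\[
|\E K_\tau(F_\theta(y))-K_\tau(\bar F(y))|=(1+o(1))\frac{|K_\tau''(t_y)|}{2v'(t_y)^2}\Var Q_\theta(y).
\]
Fatou's lemma and Lemma~\ref{lem:test} now give
\[
\liminf_n\ell^2R_n(\tau)\ge\frac{\pi^4}{48\beta^2}\int_0^1\frac{|K_\tau''(t_y)|}{v'(t_y)^2}\de y .
\]
As $\sigma\to0$, the integral tends to $\kappa(\tau)$ by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:est}]
Fix $\epsilon$. All bounds are uniform in $F\in\mathcal F$ and $\tau\in\mathcal T$. Let $X,X'$ be as in Lemma~\ref{lem:design}. Regarding $G_x(y)$ as a function of $x$ in $L^2(\mu_n)$, put
\[
\bar G(y)=\E G_X(y),\qquad S(y)=\|\Pi G(y)\|^2,\qquad U(y)=\|G(y)-\Pi G(y)\|^2 .
\]
Then $\Var G_X=S-\bar G^2+U$. On $[\gamma,1-\gamma]$, the first three derivatives of $K_\tau$ are bounded by $C\gamma^{-2}$.

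\emph{1. Local fluctuations.} Let $X''$ be an independent copy of $X$. Apply Lemma~\ref{lem:freq} to $X,X''$ with $\rho=2e^{-c_1\ell}$ and $\Omega=c_1\beta\ell/\pi$. Its bound is $O(e^{-c\ell})$, while $A=C/\gamma$ is polynomial in $\ell$. So Lemma~\ref{lem:var}(ii) and Jensen's inequality give $\E\int|V_X-\bar V|^{36}\le C\ell^{-36}$, where $\bar V=\E V_X$.

Let $V_x^*(y)$ be $V_x(y)$ truncated to the interval $\bar V(y)\pm\ell^{-3/4}$, and let $G_x^*=v^{-1}(V_x^*)\in[\gamma,1-\gamma]$. By Markov's inequality,
\begin{equation}\label{eq:clip}
\gamma^{-2}\int_0^1\Pr(G_X^*(y)\ne G_X(y))\de y\le C\ell^{6}\ell^{27}\ell^{-36}=C\ell^{-3}.
\end{equation}
For fixed $y$, the values of $G_X^*$ and their mean $\bar G^*$ lie in an interval whose image under $v$ has length at most $2\ell^{-3/4}$. On this interval $v'$ varies by a factor $1+O(\ell^{-3/4})$, because $|v''|\le C(v')^2$. Since also $|K_\tau'''|\le C(v')^3$, Taylor's formula and Lemma~\ref{lem:conf} give
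\begin{gather*}
\E K_\tau(G_X^*)=K_\tau(\bar G^*)+\tfrac12K_\tau''(\bar G^*)\Var G_X^*+O(\ell^{-9/4}),\\
|K_\tau''(\bar G^*)|\,(G_X^*-G_{X'}^*)^2\le(1+o(1))\,\kappa(\tau)(V_X-V_{X'})^2 .
\end{gather*}
We take expectations and integrate over $y$. By \eqref{eq:clip}, removing the stars then costs $O(\ell^{-3})$. Hence
\begin{gather}
\E\int K_\tau(G_X)=\int\big\{K_\tau(\bar G)+\tfrac12K_\tau''(\bar G)(S-\bar G^2+U)\big\}+o(\ell^{-2}),\label{eq:taylor}\\
\E\int|K_\tau''(\bar G)|\,(G_X-G_{X'})^2\le(1+o(1))\,\kappa(\tau)\,\E\int(V_X-V_{X'})^2+o(\ell^{-2}).\label{eq:metric}
\end{gather}

\emph{2. Bias.} Let $\xi_\tau^\circ$ be \eqref{eq:prelim} with $\bar G,S$ in place of $\hat G,\hat S$. By \eqref{eq:cont}, Lemma~\ref{lem:design} and $|G_x-F(\cdot|x)|\le\gamma$, we have $\xi_\tau(x_0)=1-\E\int K_\tau(G_X)+O(\ell^{-3})$. So \eqref{eq:taylor} gives
\[
\xi_\tau^\circ-\xi_\tau(x_0)=\frac12\int K_\tau''(\bar G)U+o(\ell^{-2}).
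\]
Now apply Lemma~\ref{lem:freq} to $X,X'$ with $\rho=2\delta$ and $\Omega=\frac2\pi\beta(1-2\epsilon)\ell$. Its bound is again $O(e^{-c\ell})$. By \eqref{eq:proj}, \eqref{eq:metric} and Lemma~\ref{lem:var}(i),
\[
\frac12\int|K_\tau''(\bar G)|U\le\frac{\kappa(\tau)}2\cdot\frac{\pi^2}{3\Omega^2}+o(\ell^{-2})=2b_\tau+o(\ell^{-2}).
\]
As $U\ge0$ and $K_\tau''$ has the sign of $\tau-1/2$, we conclude that
\begin{equation}\label{eq:bias}
|\xi_\tau^\circ-\sgn(\tau-\tfrac12)b_\tau-\xi_\tau(x_0)|\le b_\tau+o(\ell^{-2}).
\end{equation}

\emph{3. Variance.} Before truncation, $\hat G(y)$ is unbiased for $\bar G(y)$, with variance at most $\bar w/n$. Likewise $\hat S(y)$ is unbiased for $S(y)$. Since $\|\Pi G(y)\|\le1$ and $\iint\Pi(x,x')^2\de\mu_n\de\mu_n=D$, the variance formula for $U$-statistics gives
\[
\Var\hat S(y)\le\frac{4\bar w}n+\frac{2\bar w^2D}{n(n-1)}\le Cn^{-c_1}.
\]
Therefore
\[
\E\sup_{\tau\in\mathcal T}|\tilde\xi_\tau-\xi_\tau^\circ|\le C\gamma^{-2}\,\E\int(|\hat G-\bar G|+|\hat S-S|)\le C\ell^6n^{-c_1/2}.
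\]

\emph{4. Monotonization.} By \eqref{eq:bias} and Markov's inequality, outside an event of probability $o(\ell^{-2})$ we have $\xi_\tau^-\le\xi_\tau(x_0)\le\xi_\tau^+$ for all $\tau\in\mathcal T$. The true extremiles are nondecreasing in $\tau$. So the supremum and the infimum in \eqref{eq:final} also enclose $\xi_\tau(x_0)$, and they lie in $[\xi_\tau^-,\xi_\tau^+]$. Their midpoint is within $b_\tau+\epsilon\ell^{-2}$ of $\xi_\tau(x_0)$. On the exceptional event the error is at most $1$.

The upper limit of the expression in the theorem is thus at most $C\epsilon$, with $C$ independent of $\epsilon$. A diagonal choice of $\epsilon_n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
\emph{1. Lower bounds.} Let $k=\lceil(\beta+2)\ell\rceil$, and let $P_k$ be the Legendre polynomial of degree $k$. Put
\[
g(t)=\sqrt k\,(1-u^2)_+^{s+2}P_k(u),\qquad u=10(t-\tfrac12).
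\]
We use the classical bound $|P_k^{(j)}(u)|\le C_jk^{j-1/2}(1-u^2)^{-j/2-1/4}$ and the relation $k\int_{-1/2}^{1/2}P_k(u)^2\de u\asymp1$ \cite[Sections 7.32 and 8.21]{Szego}. They give $\|g^{(j)}\|_\infty\le Ck^j$ for $0\le j\le s+1$, and $\int g^2\asymp1$.

The function $g$ is supported in $[0.4,0.6]$ and is orthogonal to polynomials of degree below $k-2s-4$. The functions $K_{\tau'}'$ are holomorphic on $|z-1/2|\le0.4$ and bounded there uniformly in $\tau'\in(0,1)$. Subtracting a Taylor polynomial shows that $\sup_{\tau'}|\int gK_{\tau'}'|\le C4^{-k}$.

Let $0<b\le c_2k^{-s-1}$ with $c_2$ small, and let $F_\theta$ have quantile function $t+b\cos(2\pi\theta)g(t)$. Then every $F_\theta$ satisfies (B4), and so does $\bar F$. By \eqref{eq:def}, $\eta_n\le C4^{-k}=o(\Lambda^{-\beta-2})$. Inverting the quantile function gives
\[
F_\theta(y)-y=-b\cos(2\pi\theta)g(y)\{1+O(c_2)\},
\]
so that $\Var F_\theta(y)\asymp b^2g(y)^2$ for uniform $\theta$. As $|K_\tau''|\ge c$ on $[0.4,0.6]$, we get $\Gamma_n\ge cb^2$. Lemma~\ref{lem:test} with $b=c_2k^{-s-1}$ proves the lower bound in (i).

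For (ii), take $b=c_2k^{-s-1}\Lambda^{-\alpha}$. Then
\[
|F_{\theta(x)}(y)-F_{\theta(x')}(y)|\le Cb\min(1,\Lambda\|x-x'\|)\le L\|x-x'\|^\alpha,
\]
so (B5) holds. The risk is at least $cb^2=e^{-(2\alpha+o(1))\ell}$.

\emph{2. Upper bound.} Take $0<c_0<c_1$, with $c_1$ from Lemma~\ref{lem:design} for $\epsilon=1/8$. By that lemma and Markov's inequality, the ball of radius $e^{-c_0\ell}$ about $x_0$ has $\mu$-probability at least $1/(2\bar w)$. It therefore contains at least $n^{c_1}/4$ covariates, except on an event of probability $O(n^{-c_1})$. If it contains none, we set the estimator to zero.

For $x,x'$ in the ball, let $q$ be the difference of the two conditional quantile functions. By (B4), $q$ is bounded in $C^{s+1}[0,1]$. By \eqref{eq:def} and \eqref{eq:cont}, $|\int_0^1t^jq(t)\de t|\le Ce^{-c\ell}$ for all $j\ge0$. Hence the Legendre coefficients of $q$ of order at most $2m$ are bounded by $C^me^{-c\ell}$.

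There are linear operators, uniformly bounded on $C[0,1]$, that reproduce polynomials of degree at most $m$ and depend only on these coefficients \cite[Section 2.6, applied to zonal functions on the two-dimensional sphere]{DX}. With Jackson's theorem, this gives $\|q\|_\infty\le Cm^{-s-1}+C^me^{-c\ell}$. Taking $m$ to be a small multiple of $\ell$, we obtain
\[
\|F(\cdot|x)-F(\cdot|x')\|_\infty\le2\|q\|_\infty\le C\ell^{-s-1}.
\]

Condition on the covariates, and let $\bar F$ be the average of $F(\cdot|X_i)$ over the ball. At the point $y$, all these CDFs lie in $[y/2,(1+y)/2]$. The supremum of $|K_\tau''|$ over that interval is integrable in $y$, because $r>1$. By Taylor's formula, $\xi_\tau(\bar F)$ is within $C\ell^{-2s-2}$ of the average of the $\xi_\tau(X_i)$. By \eqref{eq:cont}, that average is within $Ce^{-c\ell}$ of $\xi_\tau(x_0)$. Finally, the empirical CDF $\hat F$ satisfies
\[
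\E|\xi_\tau(\hat F)-\xi_\tau(\bar F)|\le r\,\E\int|\hat F-\bar F|\le Cn^{-c_1/2}.
\]
The sum of the three errors is $O(\ell^{-2s-2})$.
\end{proof}

\end{document}
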